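# Block sparse signal recovery via the block $q$-ratio sparsity: a sharp comparison with the mixed $\ell_2/\ell_1$ method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a matrix allows mixed $\ell_2/\ell_1$ minimization to recover every block $K$-sparse signal. We ask which signals are then recovered by minimizing the block $q$-ratio sparsity $(\|z\|_{2,1}/\|z\|_{2,q})^{q/(q-1)}$. The guarantee is inherited in full, for every matrix, if and only if $q\le 1/2$. In this range the error bounds for block sparse signals under $\ell_2$-bounded and $\ell_{2,\infty}$-bounded noises also carry over with the same constants. Beyond it, the worst-case recoverable block sparsity is asymptotically an explicit fraction of $K$ for $1/2<q<1$, is $(2+o(1))\sqrt{eK\ln K}$ for $q=1$, and stays bounded for $q>1$. For $0<q\le1$ we also determine the recovery order of each individual matrix within a factor of three.

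## 1. Introduction

In compressive sensing one observes $y=Ax+\varepsilon$, where $A\in\mathbb R^{m\times N}$ and $m<N$, and uses sparsity to identify $x$. In the block sparse model, $x$ is divided into $M$ blocks $x[1],\dots,x[M]$ of length $d$, of which at most $k$ are non-zero. The standard decoder is the mixed $\ell_2/\ell_1$ method, which minimizes $\|z\|_{2,1}=\sum_j\|z[j]\|_2$ (Eldar and Mishali, 2009; Stojnic et al., 2009).

A basic argument for using a non-convex penalty is that nothing is lost by doing so. Gribonval and Nielsen (2007) proved that whenever $\ell_1$-minimization recovers all $k$-sparse signals, so does every member of a large class of separable penalties, including $\ell_p$ with $p<1$. Tran and Webster (2017) obtained results of this kind for concave symmetric penalties that need not be separable.

Neither theory covers the scale invariant penalties. These include the $q$-ratio sparsity (Lopes, 2016) and its block version $k_q$ (Zhou and Yu, 2017). Zhou (2021) proposed to minimize $k_q$ for $q\in[0,\infty]$ and analyzed the range $q>1$. There, exact recovery is shown under the condition
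$$k<3^{\frac{q}{1-q}}\min_{h\in\ker(A)\setminus\{0\}}k_q(h),\tag{1}$$
and it is noted that the guarantees require more than those for the mixed $\ell_2/\ell_1$ method. Conditions of the same type appear in Xu et al. (2020), Zhou and Yu (2020) and Yu and Huang (2026). For $d=1$ and $0<q<1$, Zhou (2024) gave a sufficient condition and error bounds based on constrained minimal singular values and restricted isometries. The case $q=1$ is entropy minimization, studied by Huang and Tran (2019) and He et al. (2026).

To our knowledge, the following question has not been considered. *For which $q$ is minimizing $k_q$ at least as good as the mixed $\ell_2/\ell_1$ method on every matrix, and how much can be lost for the other $q$?* Our contributions are as follows.

1. For $0<q\le1/2$, we show that the error of $k_q$-minimization satisfies the same cone constraint as the error of the mixed $\ell_2/\ell_1$ method. Uniform recovery and robustness are therefore inherited with no further assumption. We also treat block compressible signals.

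2. For $0<q\le1$ and every matrix, we determine the largest uniformly recoverable block sparsity within a factor of three. This includes $q=1$, where the constant in (1) degenerates. For $q\ge1$, this sparsity never exceeds that of the mixed $\ell_2/\ell_1$ method by more than one.

3. We find the block sparsity $\Phi_q(K)$ that is guaranteed for $k_q$-minimization when the mixed $\ell_2/\ell_1$ method recovers all block $K$-sparse signals. The constant $\rho_q<1$ below is given in (7).

| Range of $q$ | $\Phi_q(K)$ |
|---|---|
| $0<q\le 1/2$ | $K$ |
| $1/2<q<1$ | $(\rho_q+o(1))K$ |
| $q=1$ | $(2+o(1))\sqrt{eK\ln K}$ |
| $1<q\le\infty$ | within one of $2^{q/(q-1)}$ for large $K$ |

All results hold for every block length, including $d=1$.

### 1.1 Organization and Notations

Section 2 contains the definitions, an example and a variational formula for $k_q$. Section 3 gives the recovery analysis. Section 4 determines $\Phi_q$, and Section 5 concludes.

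The *profile* of $z$ is the vector $(\|z[j]\|_2)_{j=1}^M$, and $\|z\|_{2,p}$ is the $\ell_p$ (quasi-)norm of the profile. For a set $S$ of block indices, $z_S$ keeps the blocks in $S$ and sets the others to zero. The vector $x^k$ keeps $k$ largest blocks of $x$. For $p\in(1,\infty]$ we put $p'=p/(p-1)$, with $\infty'=1$. We always assume $\ker(A)\neq\{0\}$.

In all proofs, $a$, $b$ and $r$ are the profiles of $x$, $x+h$ and $h$. Thus
$$|a_j-b_j|\le r_j,\qquad |b_j-r_j|\le a_j .$$
For $1\le K\le M$, the set $T$ indexes $K$ largest blocks of $h$, and
$$\Delta_K(h)=\|h_{T^c}\|_{2,1}-\|h_T\|_{2,1}.$$

## 2. Minimization of the block $q$-ratio sparsity

**Definition 1** (Zhou and Yu, 2017). For $z\ne0$ and $q\in(0,\infty]\setminus\{1\}$, let
$$k_q(z)=\left(\frac{\|z\|_{2,1}}{\|z\|_{2,q}}\right)^{\frac q{q-1}}.$$
Let $k_1(z)=\exp(-\sum_j\pi_j\ln\pi_j)$, where $\pi_j=\|z[j]\|_2/\|z\|_{2,1}$. We set $k_q(0)=0$.

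The function $k_q$ is scale invariant, continuous away from $0$, and non-increasing in $q$. It is at most the number of non-zero blocks, with equality when these blocks have equal norms. We study the two models of Zhou (2021):
$$\min_z k_q(z)\quad\text{subject to}\quad\|y-Az\|_2\le\eta,\tag{2a}$$
$$\min_z k_q(z)\quad\text{subject to}\quad\|A^T(y-Az)\|_{2,\infty}\le\mu.\tag{2b}$$

**Definition 2.** Let $0<q\le\infty$ and $0<p\le1$.

- The *recovery order* $R_q(A)$ is the largest integer $k\ge0$ such that $k_q(x+h)>k_q(x)$ for all non-zero block $k$-sparse $x$ and all non-zero $h\in\ker(A)$.
- $K_p(A)$ is the largest integer $k\ge0$ such that $\|h_S\|_{2,p}^p<\|h_{S^c}\|_{2,p}^p$ for all $|S|\le k$ and all non-zero $h\in\ker(A)$.
- $\kappa_q(A)=\min\{k_q(h):h\in\ker(A),\ h\ne0\}$.

The condition defining $K_p(A)$ is the block null space property. It is equivalent to unique recovery of all block $k$-sparse signals by the mixed $\ell_2/\ell_p$ method. Necessity is seen from $x=-h_S$. Sufficiency follows from
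$$\|x+h\|_{2,p}^p\ge\|x\|_{2,p}^p-\|h_S\|_{2,p}^p+\|h_{S^c}\|_{2,p}^p\qquad\text{when }x=x_S.\tag{3}$$
In particular, $K_1(A)\ge K$ means that $\Delta_K(h)>0$ for all non-zero $h\in\ker(A)$.

As a toy example, let $\ker(A)$ be spanned by a vector $h$ with one block of norm $11$ and twenty blocks of norm $1$. Then $K_1(A)=5$. Let $x=-h_S$, where $S$ consists of five unit blocks, so that $k_q(x)=5$ for all $q$. We have
$$k_2(x+h)=\frac{26^2}{136}<5 .$$
So the convex method recovers $x$, while $k_q$-minimization fails for every $q\ge2$. In contrast, $k_{1/2}(x+h)\approx12.9$.

Our proofs rest on writing $k_q$ as a maximum of separable concave penalties. For $0<q<\infty$ and $u\ge0$, put
$$f(u)=\frac{u^q-qu}{1-q}\quad(q\ne1),\qquad f(u)=u-u\ln u\quad(q=1),$$
and let $F(v)=\sum_jf(v_j)$. The function $f$ is concave, with $f(0)=0$. It increases to $f(1)=1$ and then decreases. In particular, $f$ is subadditive and $f(u)/u$ is non-increasing.

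We also use the tent function $\Lambda_\lambda(u)=\min\{u,2\lambda-u\}$. If $\lambda$ is the $K$-th largest entry of $r$, then
$$\sum_j\Lambda_\lambda(r_j)=\Delta_K(h)+2K\lambda .\tag{4}$$
Note that $\Delta_K(h)>0$ forces $\lambda>0$.

**Lemma 1.** *(1) Let $0<q<\infty$ and let $z$ have profile $v$. Then*
$$k_q(z)=\max_{t>0}F(tv),\tag{5}$$
*and the maximizing $t$ satisfies $t\|v\|_1=k_q(z)$.*

*(2) Let $0<q<1$ and $\lambda>0$. If $\sigma=f(\lambda)/\lambda\ge q/(1-q)$, then*
$$f(u)\ge\sigma\Lambda_\lambda(u)\qquad\text{for all }u\ge0.\tag{6}$$

**Proof.** (1) The case $z=0$ is trivial. Otherwise the concave function $t\mapsto F(tv)$ is stationary at $t^{q-1}=\|v\|_1/\|v\|_q^q$ if $q\ne1$, and at $\ln t=-\sum_jv_j\ln v_j/\|v\|_1$ if $q=1$. In both cases its value there is $t\|v\|_1=k_q(z)$.

(2) The two sides agree at $u=\lambda$. For $u\le\lambda$, use concavity. For $u\ge\lambda$, use $f'\ge-q/(1-q)\ge-\sigma$. ∎

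By part (1), after multiplying $x\ne0$ and $h$ by a common positive constant we may assume $F(a)=\|a\|_1=k_q(x)$. We then call $x$ *normalized*.

## 3. Recovery analysis

### 3.1 Constrained Models

For $0<q<1$, define
$$c_q=\begin{cases}1,&q\le1/2,\\[2pt] \dfrac q{1-q}\,(2q)^{-\frac1{1-q}},&q>1/2,\end{cases}\qquad\qquad \rho_q=\frac{2c_q}{1+c_q}.\tag{7}$$
Thus $\rho_q=1$ for $q\le1/2$, while $\rho_{2/3}=54/59$, $\rho_{3/4}=32/43$ and $\rho_{0.9}\approx0.049$. We begin with exactly block sparse signals.

**Theorem 1.** *Let $0<q<1$, $K\le M$ and $k\le\rho_qK$. If $x$ is non-zero and block $k$-sparse, and $k_q(x+h)\le k_q(x)$, then*
$$\|h_{T^c}\|_{2,1}\le\|h_T\|_{2,1}.$$
*Consequently, every matrix satisfies $R_q(A)\ge\lfloor\rho_qK_1(A)\rfloor$. In particular,*
$$R_q(A)\ge K_1(A)\qquad\text{for }0<q\le1/2 .$$

**Proof.** Write $c=c_q$, $L=\max\{1,q/(1-q)\}$ and $\lambda=c/L$. If $q\le1/2$, then $\lambda=1$. If $q>1/2$, then $\lambda^{q-1}=2q$. In both cases $f(\lambda)=L\lambda=c$. Hence $c\le1$, with strict inequality when $q>1/2$, and so $k\le K$. By (6), we have $f\ge L\Lambda_\lambda$.

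Suppose that $\Delta_K(h)>0$. Rescale $x$ and $h$ together so that the $K$-th largest entry of $r$ is $\lambda$. Then (4) gives
$$\sum_jL\Lambda_\lambda(r_j)>2cK.\tag{8}$$

Let $S$ be the block support of $x$, and put $\theta=\|b\|_1/\|a\|_1$. Since $|S|\le K$, (3) shows that $\theta>1$. The vectors $b$ and $\theta a$ have the same $\ell_1$ norm. The assumption on $k_q$ therefore says that $\|b\|_q\le\|\theta a\|_q$, and hence $F(b)\le F(\theta a)$. As $b_j=r_j$ outside $S$, it follows that
$$\sum_{j\notin S}L\Lambda_\lambda(r_j)\le\sum_{j\notin S}f(b_j)\le\sum_{j\in S}\big(f(\theta a_j)-f(b_j)\big).\tag{9}$$

We claim that, for every $j\in S$,
$$L\Lambda_\lambda(r_j)+f(\theta a_j)-f(b_j)\le1+c.\tag{10}$$
If $f(b_j)\ge0$, this holds because $L\Lambda_\lambda\le c$ and $f\le1$. If $f(b_j)<0$, then $1<b_j\le\theta a_j+r_j$. Since $f$ decreases on $[1,\infty)$ and $f'\ge-L$ everywhere,
$$f(b_j)\ge f(\theta a_j+r_j)\ge f(\theta a_j)-Lr_j .$$
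The left side of (10) is then at most $L(2\lambda-r_j)+Lr_j=2c\le1+c$. This proves the claim.

Combining (8), (9) and (10) gives $2cK<(1+c)k$, which contradicts $k\le\rho_qK$. The bound on $R_q(A)$ follows by taking $K=K_1(A)$. ∎

**Remark.** For $q\le1/2$, every sufficient condition for uniform recovery by the convex method now applies to $k_q$. For example, when $d=1$ the restricted isometry condition $\delta_{2k}<1/\sqrt2$ implies $K_1(A)\ge k$ (Cai and Zhang, 2014). It therefore guarantees recovery of all non-zero $k$-sparse signals by $\ell_q/\ell_1$ minimization.

We turn to block compressible signals. As in Theorem 2 of Zhou (2021), the order required of the matrix depends on $k_q(x)$.

**Theorem 2.** *Let $0<q\le1/2$ and $0\le k<K\le M$, and let $x\ne0$ satisfy $k_q(x)\le K$. If $k_q(x+h)\le k_q(x)$, then*
$$\|h_{T^c}\|_{2,1}\le\|h_T\|_{2,1}+E,\qquad E=\frac{2q}{1-q}\,(K-k)^{1-1/q}\,\|x-x^k\|_{2,q}.$$

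**Proof.** We may assume that $\Delta_K(h)>0$ and that $x$ is normalized. Put $s=k_q(x)$, and let $\lambda>0$ be the $K$-th largest entry of $r$.

By (6), $f\ge\Lambda_1$. If $\lambda\ge1$, then (5), (4) and the fact that $\Lambda_\lambda$ is $1$-Lipschitz give
$$s\ge F(b/\lambda)\ge\frac1\lambda\sum_j\Lambda_\lambda(b_j)\ge\frac1\lambda\Big(\sum_j\Lambda_\lambda(r_j)-s\Big)>2K-s .$$
This contradicts $s\le K$, so $\lambda<1$. Then $\sigma=f(\lambda)/\lambda\ge\lambda^{q-1}>1$, and (6) gives $f\ge\sigma\Lambda_\lambda$. We also have $f(u)\le\sigma\max\{u,\lambda\}$.

Let $S$ index the $k$ blocks kept in $x^k$, and let $j\in S$. If $b_j\ge a_j$, then $f(a_j)-f(b_j)\le r_j$, because $f'\ge-1$. If $b_j<a_j$, then $f(a_j)-f(b_j)\le f(a_j-b_j)$ by subadditivity. In both cases,
$$f(b_j)-f(a_j)\ge-\sigma\max\{r_j,\lambda\}\ge\sigma\big(\Lambda_\lambda(r_j)-2\lambda\big).$$
For $j\notin S$, the inequalities $b_j^q\ge r_j^q-a_j^q$ and $b_j\le r_j+a_j$ give
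$$f(b_j)-f(a_j)\ge f(r_j)-\frac{2a_j^q}{1-q}\ge\sigma\Lambda_\lambda(r_j)-\frac{2a_j^q}{1-q}.$$
We sum over all $j$ and use $F(b)\le s=F(a)$, (4) and $1/\sigma\le\lambda^{1-q}$. The result is
$$\Delta_K(h)\le\frac2{1-q}\|x-x^k\|_{2,q}^q\,\lambda^{1-q}-2(K-k)\lambda .$$
The maximum of the right side over $\lambda\ge0$ is $E$. ∎

Error bounds follow in terms of the block constrained minimal singular value (BCMSV) of Wang et al. (2019),
$$\beta_{p,s}(A)=\min_{z\ne0,\ k_p(z)\le s}\frac{\|Az\|_2}{\|z\|_{2,p}},\qquad 1<p\le\infty,\quad s\ge1 .$$

**Corollary 1.** *Let $1<p\le\infty$, and suppose that $x$ is feasible for the model under consideration. In each case below, a solution $\hat x$ exists.*

*(1) Let $q,k,K,x$ be as in Theorem 1, and let $\beta=\beta_{p,2^{p'}K}(A)>0$. Then*
$$\|\hat x-x\|_{2,p}\le\frac{2\eta}{\beta}\ \text{ for (2a)},\qquad \|\hat x-x\|_{2,p}\le\frac{4K^{1/p'}\mu}{\beta^2}\ \text{ for (2b)}.$$

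*(2) Let $q,k,K,x$ be as in Theorem 2, and let $\beta=\beta_{p,3^{p'}K}(A)>0$. Then*
$$\|\hat x-x\|_{2,p}\le\frac{2\eta}{\beta}+\frac{E}{K^{1/p'}}\ \text{ for (2a)},\qquad \|\hat x-x\|_{2,p}\le\frac{6K^{1/p'}\mu}{\beta^2}+\frac{E}{K^{1/p'}}\ \text{ for (2b)}.$$

**Proof.** Let $x+h$ be feasible, with $h\neq0$ and $k_q(x+h)\le k_q(x)$. In case (1), Theorem 1 and Hölder's inequality give $\|h\|_{2,1}\le CK^{1/p'}\|h\|_{2,p}$ with $C=2$. In case (2), either $\|h\|_{2,p}\le E/K^{1/p'}$ and we are done, or Theorem 2 gives the same inequality with $C=3$. Thus $k_p(h)\le C^{p'}K$, and so $\beta\|h\|_{2,p}\le\|Ah\|_2$.

For (2a), we have $\|Ah\|_2\le2\eta$. For (2b),
$$\|Ah\|_2^2\le\|h\|_{2,1}\|A^TAh\|_{2,\infty}\le2\mu CK^{1/p'}\|h\|_{2,p}.$$
This proves the bounds for all such $h$. Since $k_q$ is lower semicontinuous, the feasible points with $k_q\le k_q(x)$ form a non-empty compact set, on which the minimum is attained. ∎

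For $q\le1/2$ we may take $K=k$ in part (1). The condition and the constants are then those of Wang et al. (2019) for block basis pursuit and the block Dantzig selector.

### 3.2 Recovery Order of a Given Matrix

For $q\le1$, two obstructions determine the recovery order up to a factor of three. One is the failure of the mixed $\ell_2/\ell_q$ method. The other is a kernel vector with small block $q$-ratio sparsity.

**Theorem 3.** *Let $A$ be any matrix. For $0<q\le1$,*
$$\min\big\{K_q(A),\ \lfloor\kappa_q(A)/3\rfloor\big\}\le R_q(A)\le\min\big\{K_q(A)+1,\ \kappa_q(A)\big\}.$$
*For $1<q\le\infty$, we have $R_q(A)\le\min\{K_1(A)+1,\ \kappa_q(A)\}$.*

The lower bound comes from the following lemma, which is used again in Section 4. Put $\bar f(u)=\max_{0\le v\le u}f(v)$.

**Lemma 2.** *Let $0<q\le1$ and $x=x_S\ne0$. Suppose that $\|h_S\|_{2,q}<\|h_{S^c}\|_{2,q}$ and $k_q(x+h)\le k_q(x)$. Then every positive multiple $w$ of the profile of $h$ satisfies*
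$$k_q(x)>\sum_{j\notin S}f(w_j)+\sum_{j\in S}\min\{f(w_j),-\bar f(w_j)\}.\tag{11}$$

**Proof.** Normalize $x$, put $s=k_q(x)$, and write $w=\tau r$. Let $t=\tau/(1+\tau)$, so that $tr=(1-t)w$. Direct calculation gives
$$f((1-t)u)=(1-t)f(u)+\gamma u^q,\qquad \gamma=f(1-t)-(1-t)>0 .$$
For $j\notin S$, we therefore have $f(tb_j)=(1-t)f(w_j)+\gamma w_j^q$.

For $j\in S$, the number $tb_j$ lies between $t(a_j-r_j)_+$ and $ta_j+(1-t)w_j$. At the upper endpoint, concavity gives
$$f\big(ta_j+(1-t)w_j\big)\ge tf(a_j)+(1-t)f(w_j).$$
The lower endpoint equals $ta_j-(1-t)u$ for some $u\in[0,w_j]$. By subadditivity, the value of $f$ there is at least
$$f(ta_j)-f((1-t)u)\ge tf(a_j)-(1-t)\bar f(w_j)-\gamma w_j^q .$$
A concave function on an interval is smallest at an endpoint, so
$$f(tb_j)\ge tf(a_j)+(1-t)\min\{f(w_j),-\bar f(w_j)\}-\gamma w_j^q .$$

Let $G$ be the right side of (11). Summing over $j$ and using (5), we get
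$$s\ge F(tb)\ge ts+(1-t)G+\gamma\big(\|w_{S^c}\|_q^q-\|w_S\|_q^q\big)>ts+(1-t)G .$$
Hence $s>G$. ∎

**Proof of Theorem 3.** Let $q\le1$ and $k\le K_q(A)$. Suppose that $k_q(x+h)\le k_q(x)$ for a non-zero block $k$-sparse $x$ and a non-zero $h\in\ker(A)$. By (5), choose $w$ with $F(w)=k_q(h)$. Since $f,\bar f\le1$, we have $\min\{f,-\bar f\}\ge f-2$. Lemma 2 gives $k>k_q(h)-2k$, so $3k>\kappa_q(A)$. This proves the lower bound.

Now let $0<q\le\infty$. The bound by $\kappa_q(A)$ uses an observation of Rahimi et al. (2019); see also Proposition 4 of Zhou and Yu (2020). Let $h$ attain $\kappa_q(A)$, and let $x$ have $k>\kappa_q(A)$ non-zero blocks of equal norm. Then $k_q(x+th)\to\kappa_q(A)<k_q(x)$ as $t\to\infty$, so $R_q(A)<k$. If no such $k\le M$ exists, the bound is trivial, because $R_q(A)<M$.

Finally, put $p=\min\{q,1\}$. There are a non-zero $h\in\ker(A)$ and a set $S$ with $|S|\le K_p(A)+1$ such that $\|r_S\|_p\ge\|r_{S^c}\|_p$. If $h_{S^c}=0$, then $x=-h$ is not recovered. Otherwise choose $i\notin S$ with $r_i>0$, and put
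$$S'=S^c\setminus\{i\},\qquad x=-h_S+\frac{\xi}{r_i}h_{\{i\}}\quad(\xi>0).$$
Up to order and zero entries, the profiles of $x$ and $x+h$ are $(\xi,r_S)$ and $(\xi+r_i,r_{S'})$. Moreover, $\|r_{S'}\|_p<\|r_S\|_p$.

As $\epsilon\downarrow0$, a vector with profile $(1,\epsilon u)$ satisfies
$$\ln k_q=\omega(\epsilon)\big(\|u\|_p^p+o(1)\big),\qquad 
\omega(\epsilon)=\begin{cases}\epsilon^q/(1-q),&q<1,\\ \epsilon\ln(1/\epsilon),&q=1,\\ q'\epsilon,&q>1.\end{cases}$$
Since $\omega(1/(\xi+r_i))/\omega(1/\xi)\to1$, we get $k_q(x+h)<k_q(x)$ for large $\xi$. The signal $x$ has at most $K_p(A)+2$ non-zero blocks, so $R_q(A)\le K_p(A)+1$. ∎

**Corollary 2.** *(1) If $0<p\le1$ and $p\le q\le\infty$, then $R_p(A)\ge\lfloor R_q(A)/3\rfloor$ for every $A$.*

*(2) For each $0<q<1$, there are matrices with $K_1(A)=0$ and arbitrarily large $R_q(A)$.*

**Proof.** (1) As in Gribonval and Nielsen (2007), $K_p(A)$ is non-increasing in $p$. Indeed, after scaling the $k$-th largest entry of $r$ to $1$, lowering $p$ cannot increase the first $k$ terms $r_j^p$ or decrease the others. Theorem 3 thus gives $K_p(A)\ge R_q(A)-1$ and $\kappa_p(A)\ge\kappa_q(A)\ge R_q(A)$. Now apply its lower bound with exponent $p$.

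(2) Let $\ker(A)$ be spanned by a vector with one block of norm $n$ and $n$ blocks of norm $1$. Then $K_1(A)=0$, $K_q(A)\sim n/2$ and $\kappa_q(A)\ge2^{-q/(1-q)}n$. Apply Theorem 3. ∎

## 4. Different choices of $q$

Fix the block length $d$. For $K\ge1$, define
$$\Phi_q(K)=\min\{R_q(A):K_1(A)\ge K\},$$
where $A$ may have any number of rows and blocks.

**Theorem 4.**

*(1) If $0<q\le1/2$, then $\Phi_q(K)=K$.*

*(2) If $1/2<q<1$, then $\Phi_q(K)\ge\lfloor\rho_qK\rfloor$, and $\Phi_q(K)/K\to\rho_q<1$ as $K\to\infty$.*

*(3) As $K\to\infty$, $\Phi_1(K)=(2+o(1))\sqrt{eK\ln K}$.*

*(4) If $1<q\le\infty$, then $\Phi_q(K)\le2^{q'}$ for all $K$, and $\Phi_q(K)\ge\lceil2^{q'}\rceil-1$ for all large $K$.*

*In particular, for $q\in(0,\infty]$, the inequality $R_q(A)\ge K_1(A)$ holds for every matrix if and only if $q\le1/2$.*

**Proof.** For an integer $P\ge1$, let $A_{P,K}$ be a matrix whose kernel is spanned by a vector $h$ with one block of norm $P$ and $P+2K-1$ blocks of norm $1$. Then $\Delta_K(h)=1$, so $K_1(A_{P,K})\ge K$. Let $S$ consist of $k$ unit blocks, and put $x=-h_S$ and $z=x+h$. Then $k_q(x)=k$, while $z$ has one block of norm $P$ and $P+2K-1-k$ unit blocks. Hence
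$$k_q(z)\le k\quad\Longrightarrow\quad\Phi_q(K)<k.\tag{12}$$

**(1)** The lower bound is Theorem 1. For the upper bound, let the kernel be spanned by a vector $h$ with $2K+1$ unit blocks. Then $K_1(A)=K$, and $x=-h_S$ is not recovered when $|S|=K+1$.

**(2)** The lower bound is Theorem 1, whose proof also shows that $\rho_q<1$. Fix $\alpha\in(\rho_q,1)$, and take
$$k=\lceil\alpha K\rceil,\qquad P=\lceil u(2-\alpha)K\rceil,\qquad u=\frac{2q-1}{2-2q}.$$
Here $1+u=1/(2-2q)$ and $1+2u=2q(1+u)$. Since $P^q=o(K)$,
$$\frac{k_q(z)}K\longrightarrow(2-\alpha)(1+u)^{\frac1{1-q}}(1+2u)^{-\frac q{1-q}}=(2-\alpha)c_q<\alpha .$$
By (12), $\limsup\Phi_q(K)/K\le\alpha$. Now let $\alpha\downarrow\rho_q$.

**(3)** For the upper bound, take $P=\lceil K\ln K\rceil$ and $k=\lceil(2+\epsilon)\sqrt{eK\ln K}\rceil$, with $\epsilon>0$ fixed. Put $n=2K-1-k\sim2K$. Then
$$\ln k_1(z)=\ln(2P+n)-\frac12\ln P+\frac{n\ln P}{2(2P+n)}=\ln(2\sqrt P)+\frac12+o(1).$$
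Thus $k_1(z)\sim2\sqrt{eK\ln K}$, and (12) applies for large $K$.

For the lower bound, let $K_1(A)\ge K$ and $6\le k\le K-2$, and suppose that $R_1(A)<k$. Then Lemma 2 applies to some non-zero $h\in\ker(A)$ and some $x=x_S$ with $|S|\le k$. Put
$$v=\frac{2r}{\|r\|_1},\qquad w=\frac k2v,\qquad \ell=\ln\frac k2>1,\qquad g(u)=u\ln\frac1u .$$
Since $\Delta_K(h)>0$, we have $\|v_T\|_1<1<\|v_{T^c}\|_1$. Hence $g(v_j)\ge0$ for all $j$, and the $K$-th largest entry $\lambda$ of $v$ lies in $(0,1/K)$.

We have $f(w_j)=(1-\ell)w_j+\frac k2g(v_j)$. The tangent to $f$ at $2e/k$ gives $\bar f(u)\le(\ell-1)u+2e/k$. So each term of (11) with $j\in S$ is at least $(1-\ell)w_j-2e/k$. As $\|w\|_1=k$ and $k_1(x)\le k$, (11) yields
$$\sum_{j\notin S}g(v_j)<2\ell+\frac{4e}k.\tag{13}$$

On the other hand, concavity of $g$ gives $g(v_j)\ge g(\lambda)(1-v_j)$ for $j\in T$. For $j\notin T$, we have $g(v_j)\ge v_j\ln(1/\lambda)$. These lower bounds sum to at least $(K-1)g(\lambda)+\ln(1/\lambda)$, and each of them is at most $g(\lambda)$. With $B=(K-1-k)\ln K$, it follows that
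$$\sum_{j\notin S}g(v_j)\ge\ln\frac1\lambda+(K-1-k)g(\lambda)\ge\ln\frac1\lambda+B\lambda\ge1+\ln B .$$
Comparison with (13) gives
$$k\,e^{2e/k}>2\sqrt{e(K-1-k)\ln K}.$$
For fixed $\epsilon\in(0,2)$ and large $K$, this is false at $k=\lfloor(2-\epsilon)\sqrt{eK\ln K}\rfloor$. Hence $\Phi_1(K)$ is at least this value.

**(4)** By Theorem 3,
$$R_q(A_{P,K})\le\kappa_q(A_{P,K})\le(2+2K/P)^{q'}.$$
Letting $P\to\infty$ proves the upper bound.

For $q=\infty$, the lower bound says that block $1$-sparse signals are recovered. This holds because every non-zero kernel vector has at least three non-zero blocks when $K_1(A)\ge1$.

Let $1<q<\infty$. Fix an integer $1\le k<2^{q'}$, and put $\gamma=k^{1/q'}\in[1,2)$ and $\lambda_0=(2-\gamma)^{1/(q-1)}\le1$. Suppose that $K_1(A)\ge K\ge2k$. Let $x$ be normalized, with block support $S$, $|S|\le k$ and $s=k_q(x)$. Let $h\in\ker(A)\setminus\{0\}$, and let $\lambda$ be the $K$-th largest entry of $r$. For non-negative vectors $v$, define
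$$D(v)=\|v\|_1-s^{1/q'}\|v\|_q .$$
We must show that $D(b)>0$. Young's inequality gives $q'D(v)\ge F(v)-s$.

*Case $\lambda\le\lambda_0$.* Put $v_j=\min\{a_j,b_j\}$ on $S$ and $v_j=\min\{r_j,\lambda\}$ outside $S$. Let $\alpha=\|b-v\|_1$ and $\sigma=f(\lambda)/\lambda>0$. We use subadditivity, the bound $f(u)\le\sigma(u+\lambda)$, and $f(u)\ge\sigma u$ on $[0,\lambda]$. They give
$$\begin{aligned}
\frac{F(v)-s}{\sigma}&\ge\sum_{j\notin S}\min\{r_j,\lambda\}-\sum_{j\in S}(a_j-b_j)_+-k\lambda\\
&=\alpha+\sum_{j\notin S}\Lambda_\lambda(r_j)-\sum_{j\in S}|a_j-b_j|-k\lambda\\
&\ge\alpha+\sum_j\Lambda_\lambda(r_j)-3k\lambda\ >\ \alpha .
\end{aligned}$$
The last line uses $-r_j\ge\Lambda_\lambda(r_j)-2\lambda$ and (4). Since $b\ge v$ and $\sigma/q'=1-\lambda^{q-1}/q$,
$$D(b)\ge D(v)-(\gamma-1)\alpha>\big(2-\gamma-\lambda^{q-1}/q\big)\alpha\ge0 .$$

*Case $\lambda>\lambda_0$.* Put $H=\|r\|_1$. Then $H>2\|r_T\|_1\ge2K\lambda$, and so
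$$\|r\|_q\le\|r_T\|_1+\lambda^{1/q'}H^{1/q}\le H\big(\tfrac12+(2K)^{-1/q'}\big).$$
Using $\|a\|_q\le\|a\|_1\le k$, we obtain
$$D(b)\ge H\big(1-\tfrac\gamma2-\gamma(2K)^{-1/q'}\big)-3k .$$
As $H>2K\lambda_0$, this is positive once $K$ exceeds a constant depending only on $q$. ∎

**Remark.** The examples need not be nearly square. If $K_1(B)\ge K$, then the block diagonal matrix $\operatorname{diag}(A_{P,K},B)$ also has $K_1\ge K$, and the same signal is not recovered. The worst case therefore occurs with arbitrarily small $m/N$.

**Remark.** The same examples rule out an analogue of Theorem 1 for any ratio $\|z\|_{2,p}/\|z\|_{2,q}$ with $0<p\le1<q$, the family studied by Yu and Huang (2026). Take $P=K$ and $k=\lceil\alpha K\rceil$, for any fixed $\alpha\in(0,1]$. The ratio is $O(K^{1/p-1})$ at $z$, whereas it equals $k^{1/p-1/q}$ at $x$.

## 5. Conclusion

We compared minimization of the block $q$-ratio sparsity with the mixed $\ell_2/\ell_1$ method over all measurement matrices. For uniform recovery there are three regimes.

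- For $0<q\le1/2$, it is never worse and can be arbitrarily better.
- For $1/2<q<1$, it can be arbitrarily better, but in the worst case it retains only the fraction $\rho_q$ of the recovery order.
- For $q\ge1$, it gains at most one block and can be arbitrarily worse. At $q=1.5$, for instance, no order of the block null space property guarantees recovery of all block $9$-sparse signals.

These results concern global minimizers and uniform recovery. They do not conflict with the good performance of $q=1.5$ that Zhou (2021) observed for a local algorithm on random signals, and they do not provide an efficient solver for $q\le1$. We leave open whether $R_q(A)$ is exactly non-increasing in $q$, which would remove the factor three from Corollary 2.
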